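# Optimal Experimental Design in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A near-optimal D-optimal design on $n$ points in $\mathbb R^d$ costs little more than a least-squares solve. No comparable algorithm is known for the criteria that measure estimation error directly: A-, V- and E-optimality, and the transductive criterion of linear bandits. For E-optimality this is the rank-one case of an open problem on width-independent covering semidefinite programs. We give a $(1+\varepsilon)$-approximation for all of these criteria in time $\widetilde O(nd+d^{2.5})$, plus nearly linear time in the size of the target set. This is nearly linear for dense pools with $n\ge d^{3/2}$. The algorithm, `PROBE`, rests on a generalization bound: a design fitted to $O(\varepsilon^{-2}\log n)$ Gaussian test points is near-optimal for their entire distribution, in any dimension. We show that the logarithm is necessary.

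## 1 Introduction

A learner who pays for labels must decide which points to measure. In linear models this decision is a convex program over weights on the candidate points. It is the first step of algorithms for subset selection (Wang et al., 2017; Allen-Zhu et al., 2021), and it recurs in pure exploration for linear bandits (Soare et al., 2014; Fiez et al., 2019). For the determinant criterion, logarithmically many leverage-score computations solve it (Cohen et al., 2019).

The other classical criteria have resisted such algorithms. First-order methods pay polynomially for a data-dependent *width*, and the published methods that avoid it need time of order at least $nd^2$ (Appendix A). A width-independent solver covering E-optimality was announced by Jambulapati et al. (2020), but its analysis contains an error. Jambulapati et al. (2023) list the question as open even for pure covering programs, and Ovsiankin (2026) reports that it remains so.

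*Can a near-optimal design be found in about the time it takes to read the pool?* We show that it can for tall dense pools, by reducing design to polylogarithmically many $\ell_1$ regressions in $d$ variables. The reduction allows priors and caps on the weights, and it extends to choosing an actual subset of the pool.

## 2 Optimal Experimental Design

The pool is a matrix $A\in\mathbb R^{n\times d}$ of rank $d$, with rows $a_i$ and condition number $\kappa$. The targets are the rows of a nonzero matrix $C\in\mathbb R^{k\times d}$. For weights $w\ge0$ let
$$M(w)=\sum_i w_ia_ia_i^\top,\qquad \Sigma(w)=CM(w)^{-1}C^\top .$$
We consider three criteria:
$$f(w)=\operatorname{tr}\Sigma(w),\qquad f(w)=\lambda_{\max}(\Sigma(w)),\qquad f(w)=\max_j\Sigma(w)_{jj}. \tag{1}$$
The first gives A-optimality for $C=I$ and V-optimality for $C=A$. The second gives E-optimality for $C=I$. The third is the transductive criterion. If $M(w)$ is singular, we replace it by $M(w)+\tau I$ and let $\tau\downarrow0$. Each $f$ is convex, nonincreasing and homogeneous of degree $-1$.

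Given caps $u\in(0,1]^n$, the goal is to approach
$$f_\star=\inf_{w\in\mathcal W}f(w),\qquad \mathcal W=\{w:\ 0\le w\le u,\ \|w\|_1\le1\}.$$
The classical problem has $u_i=1$. The relaxation of choosing $N$ distinct points has $u_i=1/N$.

A prior precision $M_0=\sum_{j\le d}b_jb_j^\top$ is handled by adding rows $\sqrt{d/\varepsilon}\,b_j$ with caps $\varepsilon/d$. These rows contribute at most $M_0$, and they contribute all of it for an $\varepsilon$ share of the budget.

We count exact arithmetic operations. The notation $\widetilde O$ hides factors polynomial in $1/\varepsilon$ and $\log(nk\kappa/(u_{\min}\delta))$, where $\delta$ is the failure probability. We write $\omega<2.5$ for the matrix multiplication exponent. Two examples show what a fast algorithm has to overcome.

**The Imbalance Example.** Let $e_2,\dots,e_d$ occur once each, and let all other rows equal $e_1$, with $n\gg d$. The optimal A-criterion is $d^2$, while the uniform design has value at least $(d-1)n$. A method that starts there and moves weight toward one point per pass needs $\Omega(d)$ passes. Width-dependent guarantees are also polynomial in $d$. Indeed, the width $\max_i\|a_i\|^2/\max_w\lambda_{\min}(M(w))$ is at least $d$ for every pool.

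**The Basis Pursuit Example.** Take $u_i=1$ and a single target $c$. By Elfving (1952), $f_\star=\min\{\|y\|_1^2:A^\top y=c\}$. All three criteria therefore contain $\ell_1$ minimization, for which the known reweighted least-squares methods take polynomially many iterations (Ene and Vladu, 2019). Tall $\ell_1$ problems do have nearly linear-time interior point methods. With $k$ targets, however, the corresponding conic program has $dk$ variables. We will reduce $k$ to a logarithm.

## 3 Probe Designs & The `PROBE` Algorithm

Each criterion in (1) is a maximum of functions
$$L_B(w)=\operatorname{tr}\big(BM(w)^{-1}\big),\qquad B\succeq0 .$$
This is the average prediction variance at a test point drawn from $\mathcal N(0,B)$. We draw a few such points, called probes, and fit a design to them.

**Definition 1 (Probe design).** Fix $q>2$ and caps $u_i\in(0,\infty]$, and let
$$\chi_i(t)=\min\{u_i,t^{q-2}\},\qquad H_i(t)=\int_0^t y\,\chi_i(y)\,dy .$$
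For $G\in\mathbb R^{d\times m}$, let $Z\in\mathbb R^{d\times m}$ minimize
$$\Psi_G(Z)=\sum_iH_i(\|Z^\top a_i\|)-\langle G,Z\rangle. \tag{2}$$
The probe design $x(G)$ has weights $x_i=\chi_i(\|Z^\top a_i\|)$.

> **Algorithm 1: `PROBE`$(B,q,m,u)$**
> 1. Draw $G\in\mathbb R^{d\times m}$ with independent $\mathcal N(0,B/m)$ columns.
> 2. Minimize (2).
> 3. Return $x(G)$.

Without caps, (2) is an $\ell_q$ regression with $m$ outputs. By duality, the probe design minimizes the sketched criterion $\operatorname{tr}(G^\top M(x)^{-1}G)$ plus a slightly superlinear cost on the weights.

For a fixed design, the sketched criterion is an unbiased and concentrated estimate of $L_B$. That fact does not control the minimizer, which depends on $G$. When $m\ll d$, the sketch gives no direct reward for information about most directions. The next theorem shows that the design covers those directions anyway.

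**Theorem 2 (Generalization of `PROBE`).** *Let $B\neq0$ be positive semidefinite, and let $L_B^\star$ be the infimum of $L_B$ over the simplex. Run `PROBE` with $u_i=\infty$ and put $w=x/\|x\|_1$. For all $q>2$ and $m\ge1$,*
$$\mathbb E\,L_B(w)\le n^{2/q}\Big(1+\frac{q-2}{m}\Big)L_B^\star .$$
*Conversely, for all $n\ge5$ and $m\ge1$ there is a pool of $n$ points with the following property. For every possibly randomized rule that maps $G$ to a design $w$ in the simplex, some $B\ne0$ satisfies*
$$\mathbb E\,L_B(w)\ge\frac{\lfloor\log_5n\rfloor}{16m}\,L_B^\star .$$

Taking $q=2+2\ln n$ shows that the best ratio attainable from $m$ probes is $\Theta(1+\log n/m)$. Taking $q=\Theta(\varepsilon^{-1}\log n)$ and $m=\Theta(\varepsilon^{-2}\log n)$ gives the ratio $1+\varepsilon$. Neither bound involves the dimension or any condition number.

The proof uses the optimal value of (2) as a function of $G$. Its curvature in a direction $g$ controls the prediction variance at $g$. Its average curvature is small because adding Gaussian noise to $G$ only rescales the law of $G$.

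Our main result turns this into an algorithm for all of (1).

**Theorem 3 (Design in nearly linear time).** *For each criterion in (1), there is an algorithm that, with probability $1-\delta$, returns $w\in\mathcal W$ with $f(w)\le(1+\varepsilon)f_\star$. It solves $\widetilde O(1)$ instances of $\ell_1$ regression with $d$ variables and $\widetilde O(n)$ rows, and uses $\widetilde O((n+k)d+d^\omega)$ further operations. Its total time is*
$$\widetilde O\big((n+k)d+d^{2.5}\big).$$

Note that $\lambda_{\max}(\Sigma(w))\le t$ exactly when $tM(w)\succeq C^\top C$. Theorem 3 therefore approximates the covering program
$$\min\Big\{\mathbf 1^\top y:\ y\ge0,\ \sum_iy_ia_ia_i^\top\succeq C^\top C\Big\}$$
in the same time, with no polynomial dependence on width. It also gives discrete designs.

**Corollary 4 (Subset selection).** *There is an absolute constant $c$ such that the following holds for $N\ge c\,d\varepsilon^{-3}\log(2d/\delta)$. In time $\widetilde O((n+k)d+d^{2.5})$, with probability $1-\delta$, one can find $S\subseteq[n]$ with $|S|\le N$ and*
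$$f(\mathbf 1_S)\le(1+\varepsilon)\min_{|S'|\le N}f(\mathbf 1_{S'}).$$

### 3.1 Fast Implementation

The generalization argument concerns the exact minimizer of (2), so a rough approximation of the objective value is not enough. We compute weights that dominate the exact ones coordinate by coordinate.

**Proposition 5.** *Let $u\in(0,1]^n$, and let $P\ge2$ be an upper bound on $n$, $m$, $q$, $1/\varepsilon$, $1/u_{\min}$, $\|A\|$, $1/\sigma_{\min}(A)$ and $\|G\|_F$. One can compute $\widehat x\le u$ with*
$$x_i(G)\le\widehat x_i\le x_i(G)+\varepsilon/n\qquad\text{for all }i$$
*using $\operatorname{poly}(q,m,\log P)$ instances of $\ell_1$ regression and $nd\cdot\operatorname{poly}(q,m,\log P)$ further operations. Each instance has $d$ variables, $O(nq\log P)$ rows and entries of size at most $P^{O(1)}$. Each is solved to additive error $P^{-O(q)}$.*

Two further steps lead to Theorem 3.

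**Worst-case criteria via multiplicative weights.** For the last two criteria we learn the worst covariance $B$ by matrix multiplicative weights. Mixing each response with the best design found so far keeps the width of this game at $O(1/\varepsilon)$.

**Meeting the budget.** With caps, a design cannot simply be normalized. We put a price on total weight, try a geometric grid of prices, and interpolate between two neighboring solutions.

## 4 Conclusion

We showed that logarithmically many Gaussian test points determine a near-optimal design. This brings A-, V-, E- and transductive design down to the cost of $\ell_1$ regression, and any faster $\ell_1$ solver carries over.

The bound is nearly linear for dense pools with $n\ge d^{3/2}$. We do not obtain input-sparsity time, and we have not optimized the dependence on $\varepsilon$. For covering programs, our result concerns sequential time and rank-one constraints. It does not address constraints of arbitrary rank or polylogarithmic parallel depth.

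## References

- J. Abernethy, C. Lee, A. Sinha, A. Tewari. Online linear optimization via smoothing. COLT, 2014.
- D. Adil, R. Kyng, R. Peng, S. Sachdeva. Iterative refinement for $\ell_p$-norm regression. SODA, 2019.
- S. D. Ahipaşaoğlu. A first-order algorithm for the A-optimal experimental design problem: a mathematical programming approach. arXiv:1311.2335, 2013.
- A. Alexanderian, N. Petra, G. Stadler, O. Ghattas. A-optimal design of experiments for infinite-dimensional Bayesian linear inverse problems with regularized $\ell_0$-sparsification. SIAM J. Sci. Comput., 2014.
- Z. Allen-Zhu, Y. Li, A. Singh, Y. Wang. Near-optimal discrete optimization for experimental design: a regret minimization approach. Math. Program., 2021.
- S. Arora, S. Kale. A combinatorial, primal-dual approach to semidefinite programs. STOC, 2007.
- J. van den Brand, Y. T. Lee, Y. P. Liu, T. Saranurak, A. Sidford, Z. Song, D. Wang. Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances. STOC, 2021. arXiv:2101.05719.
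- L. Chen, M. Ye. High-accuracy multicommodity flows via iterative refinement. ICALP, 2024.
- M. B. Cohen, B. Cousins, Y. T. Lee, X. Yang. A near-optimal algorithm for approximating the John ellipsoid. COLT, 2019.
- K. Elbassioni, K. Makino. Finding sparse solutions for packing and covering semidefinite programs. arXiv:1809.09698, 2018.
- G. Elfving. Optimum allocation in linear regression theory. Ann. Math. Statist., 1952.
- A. Ene, A. Vladu. Improved convergence for $\ell_1$ and $\ell_\infty$ regression via iteratively reweighted least squares. ICML, 2019.
- T. Fiez, L. Jain, K. Jamieson, L. Ratliff. Sequential experimental design for transductive linear bandits. NeurIPS, 2019.
- E. Haber, L. Horesh, L. Tenorio. Numerical methods for experimental design of large-scale linear ill-posed inverse problems. Inverse Problems, 2008.
- A. Jambulapati, Y. T. Lee, J. Li, S. Padmanabhan, K. Tian. Positive semidefinite programming: mixed, parallel, and width-independent. STOC, 2020.
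- A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford, K. Tian. Structured semidefinite programming for recovering structured preconditioners. NeurIPS, 2023. arXiv:2310.18265.
- M. Ovsiankin. Computation and applications of Euclidean and normed representations of massive data. arXiv:2609.06329, 2026.
- G. Sagnol, E. Pauwels. An unexpected connection between Bayes A-optimal designs and the group lasso. arXiv:1809.01931, 2018.
- M. Soare, A. Lazaric, R. Munos. Best-arm identification in linear bandits. NeurIPS, 2014.
- D. Spielman, N. Srivastava. Graph sparsification by effective resistances. SIAM J. Comput., 2011.
- C. Stein. Estimation of the mean of a multivariate normal distribution. Ann. Statist., 1981.
- J. Tropp. Improved analysis of the subsampled randomized Hadamard transform. Adv. Adapt. Data Anal., 2011.
- J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
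- Y. Wang, A. W. Yu, A. Singh. On computationally tractable selection of experiments in measurement-constrained regression models. JMLR, 2017.

## Appendix A. Related Work

### A.1 Design Algorithms and Covering Programs

The method of Cohen et al. (2019) covers uncapped D-optimality and the equivalent G-optimality, which is our third criterion with $C=A$. For A-optimality, Ahipaşaoğlu (2013) analyzes Frank–Wolfe methods, which adjust one point per pass over the pool.

Allen-Zhu et al. (2021) treat A-, V-, E- and G-optimality by solving a relaxation with mirror descent and then rounding it. Their rounding needs only $N=\Omega(d/\varepsilon^2)$. Corollary 4 asks for a larger $N$ in exchange for its running time.

For covering programs, Elbassioni and Makino (2018) give a width-independent method with $\widetilde O(d)$ iterations. Each iteration inverts a matrix and maximizes over all constraints. Even if that maximization costs only one pass over the pool, the resulting bound is $\widetilde O(nd^2+d^{\omega+1})$. Theorem 3 improves both terms, the first by a factor of $d$. The status of width-independent covering is discussed by Jambulapati et al. (2023, §1.3) and Ovsiankin (2026, §5.5.2).

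### A.2 Trace Estimation, Smoothing, and Iterative Refinement

Replacing the A-criterion by a randomized trace estimate is established practice in inverse problems (Haber et al., 2008; Alexanderian et al., 2014). The link between A-optimality and group-sparse regression is developed by Sagnol and Pauwels (2018). We know of no earlier dimension-free guarantee for a design fitted to a fixed set of probes.

Our proof is a finite-difference form of Gaussian integration by parts (Stein, 1981), which Abernethy et al. (2014) use to bound Hessians of smoothed potentials. Proposition 5 adapts the iterative refinement of Adil et al. (2019), and it decouples the outputs as Chen and Ye (2024) decouple commodities. The outer loop uses the method of Arora and Kale (2007). The rounding is leverage-score sampling (Spielman and Srivastava, 2011).

## Appendix B. Proofs of Theoretical Results

### B.1 Tools & Basic Properties

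We use the following known results.

**Lemma 6 (van den Brand et al., 2021, Theorem 1.2).** *Let $A'\in\mathbb R^{n'\times d}$ and $c\in\mathbb R^{n'}$ have entries of absolute value at most $W$. With high probability, $\|A'z+c\|_1$ can be minimized to additive error $\eta$ in time $(n'd+d^{2.5})\operatorname{polylog}(n',W,1/\eta)$.*

**Lemma 7 (Arora and Kale, 2007).** *Let $0\preceq X_t\preceq I$ be $k\times k$ matrices and $0<\varepsilon\le1$. Let $\rho_t\propto\exp(\varepsilon\sum_{j<t}X_j)$ have trace one. Then*
$$\lambda_{\max}\Big(\sum_tX_t\Big)\le(1+\varepsilon)\sum_t\langle\rho_t,X_t\rangle+\frac{\ln k}{\varepsilon}.$$

**Lemma 8 (Standard sketching).** *For $w>0$, the following can be computed with probability $1-\delta$ in time $\widetilde O((n+k)d+d^\omega)$:*

- *a matrix $K$ with $(1-\varepsilon)M(w)^{-1}\preceq K\preceq M(w)^{-1}$;*
- *$(1\pm\varepsilon)$-estimates of $f(w)$, of every $\Sigma(w)_{jj}$, and of every $a_i^\top M(w)^{-1}a_i$.*

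The matrix $K$ comes from a subsampled randomized Hadamard transform of $\operatorname{diag}(w)^{1/2}A$ (Tropp, 2011). The estimates come from a Johnson–Lindenstrauss projection of a Cholesky factor of $K$, and from the power method.

We now record properties of (2). The function $\chi_i$ is nondecreasing, and $\chi_i(t)/t^{q-2}$ is nonincreasing. The map $r\mapsto H_i(\|r\|)$ is strictly convex, with gradient $\chi_i(\|r\|)r$. Also,
$$H_i(t)\ge\min\{1,u_i\}(t^2-1)/2. \tag{3}$$
Hence (2) has a unique minimizer $Z$, and $\|Z\|_F$ grows at most linearly in $\|G\|_F$. With $r_i=Z^\top a_i$ and $x=x(G)$, the optimality condition gives
$$M(x)Z=G,\qquad S:=\langle G,Z\rangle=\sum_ix_i\|r_i\|^2. \tag{4}$$
Let $s=q/(q-2)$. Differentiating in $t$ shows that
$$2H_i(t)=\max_{0\le y\le u_i}\big(yt^2-y^s/s\big),\quad\text{attained at }y=\chi_i(t). \tag{5}$$
Finally, define the Bregman divergence
$$D_i(r,h)=H_i(\|r+h\|)-H_i(\|r\|)-\chi_i(\|r\|)\langle r,h\rangle .$$

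**Lemma 9 (Local curvature).** *Let $\widehat r=r/\|r\|$, with $\widehat0=0$. Then*
$$\limsup_{t\to0}\frac{D_i(r,th)}{t^2}\le\frac{\chi_i(\|r\|)}2\Big(\|h\|^2+(q-2)\langle\widehat r,h\rangle^2\Big).$$

*Proof.* If $r=0$, then $D_i=O(|t|^q)$. Otherwise let $a=\|r\|$. We have $\chi_i(y)\le\chi_i(a)(y/a)^{q-2}$ for $y\ge a$, and the reverse inequality for $y\le a$. Integrating gives
$$H_i(b)-H_i(a)\le\chi_i(a)a^{2-q}(b^q-a^q)/q\qquad\text{for all }b\ge0 .$$
Set $b=\|r+th\|$ and expand to second order in $t$. ∎

**Lemma 10 (Global curvature).** *Let $a=\|r\|$ and $\gamma(t)=\int_0^{|t|}y\,\chi_i(\max\{a,y\})\,dy$. Then $\gamma$ is even and convex. For $h\in\mathbb R^m$ and $0\le\lambda\le1$,*
$$\gamma\big(\|h\|/(4q)\big)\le D_i(r,h)\le\gamma(4q\|h\|), \tag{6}$$
$$\gamma(\lambda t)\le\lambda^2\gamma(t),\qquad \sum_j\gamma(h_j)\le\gamma(\|h\|)\le\sum_j\gamma(\sqrt m\,h_j). \tag{7}$$

*Proof.* Convexity and the first part of (7) follow from the monotonicity of $\chi_i$. Taking $\lambda=|h_j|/\|h\|$ and summing over $j$ gives the next inequality. The last one follows from $\|h\|\le\sqrt m\max_j|h_j|$.

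For (6), let $t=\|h\|$. Apart from finitely many points, the second derivative of $y\mapsto H_i(\|r+yh\|)$ lies between $t^2\chi_i(\|r+yh\|)$ and $q-1$ times that quantity. The divergence is the integral of this second derivative against $1-y$ over $[0,1]$.

If $t\le a/q$, then $\chi_i(a+t)\le e\chi_i(a)$. Otherwise $a+t\le2qt$. In both cases,
$$D_i\le\frac{eq}2t^2\chi_i(\max\{a,2qt\})\le6q^2t^2\chi_i(\max\{a,2qt\})\le\gamma(4qt).$$

For the lower bound, first suppose $t\le4a$. On $0\le y\le1/(4q)$ we have $\|r+yh\|\ge(1-1/q)a$, so $\chi_i(\|r+yh\|)\ge\chi_i(a)/e$. This gives $D_i\ge t^2\chi_i(a)/(13q)$.

If instead $t>4a$, then $\|r+yh\|\ge t/4$ on $1/2\le y\le1$. This gives $D_i\ge t^2\chi_i(t/4)/8$. In both cases,
$$D_i\ge\frac{t^2}{13q}\chi_i(\max\{a,t/4\})\ge\gamma\big(t/(4q)\big).\qquad∎$$

### B.2 Proof of Proposition 5

Write $\Psi=\Psi_G$ and let $Z_\star$ be its minimizer. Set
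$$\xi=\frac{\varepsilon}{2qn},\quad \eta=\frac{u_{\min}}q\Big(\frac{\xi}{4q}\Big)^q,\quad b=4q\sqrt m,\quad\theta=(8qb)^{-2},\quad\sigma^2=\frac{\theta\eta}{4nm}.$$
Starting from $Z=0$, we will reach $\Psi(Z)-\Psi(Z_\star)\le\eta$ while maintaining $\Psi(Z)\le1$.

By (3), every $Z$ with $\Psi(Z)\le1$ has norm at most $P^{O(1)}$, and so does $E=-\nabla\Psi(Z)$. Fix $V=P^{O(1)}$ such that $V\ge\|E\|_F\|Z_\star-Z\|_F$ for all these $Z$. Fix $R=P^{O(1)}$ such that $R/\sigma$ is a power of two and $u_{\min}(R^2-1)/2>mV+1$.

**The model.** At the current point $Z$, with $r_i=Z^\top a_i$,
$$\Psi(Z+\Delta)-\Psi(Z)=-\langle E,\Delta\rangle+\sum_iD_i(r_i,\Delta^\top a_i). \tag{8}$$
Let $\gamma_i$ be the function of Lemma 10 at $r_i$, and note that $\gamma_i(t)\ge H_i(|t|)$. Let $\psi_i$ be its even piecewise linear interpolant at $0,\sigma,2\sigma,4\sigma,\dots,R$, with the outer pieces extended linearly. By convexity and $\gamma_i(\sigma)\le\sigma^2$,
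$$\gamma_i(t)\le\psi_i(t)\ \text{ for }|t|\le R,\qquad\psi_i(t)\le\gamma_i(2t)+\sigma^2\ \text{ for all }t. \tag{9}$$
Using the subscript $j$ for columns, define
$$Q(\Delta)=\sum_{j=1}^m\Big(|V-\langle E_j,\Delta_j\rangle|-V+\sum_i\psi_i(b\,a_i^\top\Delta_j)\Big).$$
Up to an additive constant, $\psi_i(t)$ is a nonnegative combination of the functions $|t-t_l|+|t+t_l|$, where $t_l$ ranges over its knots. Minimizing $Q$ therefore amounts to $m$ separate $\ell_1$ regressions of the stated size. Solve them to total error $\theta\eta/4$ and call the result $\Delta$.

**The model bounds the true change.** Since $Q(0)=0$, we have $Q(\Delta)\le1$. Every $\psi_i$ term in $Q(\Delta)$ is then at most $mV+1<\psi_i(R)$, so its argument lies in $[-R,R]$. We also have $|V-y|-V\ge-y$ for all $y$. Combining these facts with (6)–(9) gives
$$\Psi(Z+\Delta)-\Psi(Z)\le Q(\Delta).$$

**The model makes progress.** Let $\Delta_\star=Z_\star-Z$. By (9) and (7),
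$$\psi_i(b\theta t)\le(8qb\theta)^2\gamma_i\big(t/(4q)\big)+\sigma^2=\theta\,\gamma_i\big(t/(4q)\big)+\sigma^2 .$$
By the choice of $V$, the remaining terms of $Q(\theta\Delta_\star)$ sum to $-\theta\langle E,\Delta_\star\rangle$. So (6)–(8) give
$$Q(\theta\Delta_\star)\le\theta\big(\Psi(Z_\star)-\Psi(Z)\big)+nm\sigma^2 .$$
It follows that
$$\Psi(Z+\Delta)-\Psi(Z_\star)\le(1-\theta)\big(\Psi(Z)-\Psi(Z_\star)\big)+\theta\eta/2 .$$
This preserves $\Psi\le1$, because $\Psi(Z_\star)\le0$. The initial gap is at most $P^{O(1)}$, so $O(\theta^{-1}q\log P)$ steps bring it below $\eta$.

**Recovering the weights.** Let $r_i^\star=Z_\star^\top a_i$. Applying (8) and (6) at $Z_\star$ gives
$$H_i\big(\|r_i-r_i^\star\|/(4q)\big)\le\eta .$$
Since $H_i(t)\ge u_{\min}t^q/q$ on $[0,1]$, we get $\|r_i-r_i^\star\|\le\xi$. Return $\widehat x_i=\chi_i(\|r_i\|+\xi)$. The claim follows because $\chi_i$ is nondecreasing, and is $q$-Lipschitz when $u_i\le1$. ∎

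### B.3 Proof of Theorem 2

The main step compares the true criterion $L_B(x)$ with its in-sample value $S$ from (4). Let
$$\phi(G)=-\min_Z\Psi_G(Z)\ge0,\qquad\Lambda=1+\frac{q-2}{m}.$$

**Lemma 11 (Out-of-sample variance).** *For any caps and any $\beta\in[0,1]$, the output $x$ of `PROBE` satisfies*
$$\mathbb E\big[\phi(G)^\beta L_B(x)\big]\le\Lambda\,\mathbb E\big[\phi(G)^\beta S\big].$$

*Proof.* Let $G'$ be an independent copy of $G$. Let $g(y)=y^{1+\beta}/(1+\beta)$, which is convex and increasing. We bound
$$I_t=\mathbb E\,g(\phi(G+tG'))-\mathbb E\,g(\phi(G))$$
from both sides. Throughout, $Z,r_i,x,S$ and $M=M(x)$ refer to $G$. The quantities $Z$, $S$ and $\phi$ grow polynomially in $G$, so all their moments are finite.

*Upper bound.* By (5), $H_i(y)\ge H_i(\|r_i\|)+x_i(y^2-\|r_i\|^2)/2$ for all $y\ge0$. Together with (4), this gives
$$\phi(\lambda G)\le\max_{Z'}\Big(\lambda\langle MZ,Z'\rangle-\tfrac12\langle Z',MZ'\rangle\Big)+\frac S2-\sum_iH_i(\|r_i\|)=\phi(G)+\frac{\lambda^2-1}2S .$$
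The matrix $G+tG'$ has the same law as $\sqrt{1+t^2}\,G$. By dominated convergence,
$$\limsup_{t\to0}I_t/t^2\le\tfrac12\mathbb E[\phi(G)^\beta S]. \tag{10}$$

*Lower bound.* Let $Y_t=\phi(G+tG')-\phi(G)-t\langle G',Z\rangle$. Evaluating $\Psi_{G+tG'}$ at $Z+t\Delta$ and using (4) shows that, for every $\Delta$,
$$Y_t\ge t^2\langle G',\Delta\rangle-\sum_iD_i(r_i,t\Delta^\top a_i).$$
In particular, $Y_t\ge0$. For $\tau>0$, take $K=(M+\tau I)^{-1}$ and $\Delta=KG'/\Lambda$, and write $h_i=G'^\top Ka_i$. Lemma 9 yields
$$\liminf_{t\to0}\frac{Y_t}{t^2}\ge\frac{\langle G',KG'\rangle}\Lambda-\frac1{2\Lambda^2}\sum_ix_i\Big(\|h_i\|^2+(q-2)\langle\widehat r_i,h_i\rangle^2\Big).$$

Condition on $G$. Then $h_i\sim\mathcal N(0,\sigma_i^2I_m/m)$, where $\sigma_i^2=a_i^\top KBKa_i$. The extra curvature $q-2$ acts on only one of the $m$ directions, so the bracket has mean at most $\Lambda\sigma_i^2$. Moreover,
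$$\sum_ix_i\sigma_i^2=\operatorname{tr}(BKMK)\le\operatorname{tr}(BK)=\mathbb E_{G'}\langle G',KG'\rangle .$$
Thus $\mathbb E_{G'}\liminf_{t\to0} Y_t/t^2\ge\operatorname{tr}(BK)/(2\Lambda)$. The right side tends to $L_B(x)/(2\Lambda)$ as $\tau\downarrow0$.

Since $g$ is convex and $\mathbb E_{G'}\langle G',Z\rangle=0$, we have $I_t\ge\mathbb E[\phi(G)^\beta Y_t]$. By Fatou's lemma,
$$\liminf_{t\to0}I_t/t^2\ge\frac1{2\Lambda}\mathbb E[\phi(G)^\beta L_B(x)].$$
Comparing with (10) proves the lemma. ∎

We can now prove both parts of the theorem.

**Upper bound.** Without caps,
$$S=\sum_i\|r_i\|^q=\|x\|_s^s,\qquad\phi(G)=(1-1/q)S .$$
Also $S>0$ almost surely. Lemma 11 with $\beta=1/s=1-2/q$ gives
$$\mathbb E\big[\|x\|_sL_B(x)\big]\le\Lambda\,\mathbb E\,S^{2-2/q}.$$
For any positive $v$ in the simplex, Cauchy–Schwarz gives
$$S^2=\langle G,Z\rangle^2\le\operatorname{tr}(G^\top M(v)^{-1}G)\sum_iv_i\|r_i\|^2\le\operatorname{tr}(G^\top M(v)^{-1}G)\,S^{2/q}.$$
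Hence $\mathbb E\,S^{2-2/q}\le L_B(v)$, and the infimum over positive $v$ is $L_B^\star$. Finally, Hölder's inequality gives
$$L_B(w)=\|x\|_1L_B(x)\le n^{2/q}\|x\|_sL_B(x).$$

**Lower bound.** Let $d=\lfloor\log_5n\rfloor$. The claim is trivial if $d<2m$, so assume $d\ge2m$. Let the pool be a $1/2$-net of the unit sphere in $\mathbb R^d$ with at most $5^d$ points, padded to size $n$ by repetition. Let $B$ be the projection onto a uniformly random subspace of dimension $2m$.

The convex hull of the net contains the ball of radius $1/2$. So for each unit vector $z$, some $v$ in the simplex satisfies $z/2=\sum_iv_ia_i$. By Jensen's inequality, $M(v)\succeq zz^\top/4$. Averaging over an orthonormal basis of the range of $B$ gives a design with $M\succeq B/(8m)$. Therefore $L_B^\star\le16m^2$.

Let $\Pi$ project onto the span of the probes. Given $G$, the range of $B$ contains this span, and the law of $B$ is invariant under orthogonal maps that fix the span pointwise. Hence
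$$\mathbb E[B\mid G]=\Pi+\frac m{d-m}(I-\Pi)\succeq\frac mdI .$$
Every design has $\operatorname{tr}M(w)=1$, so $\operatorname{tr}M(w)^{-1}\ge d^2$. Any rule thus has $\mathbb E\,L_B(w)\ge md$ on average over $B$, and therefore for some $B$. ∎

### B.4 Proof of Theorem 3

We assume that $\varepsilon$ is below a small absolute constant and prove the ratio $1+O(\varepsilon)$. Scale $A$ so that $\|A\|_F=1$. Lemma 8 then supplies the bound on $1/\sigma_{\min}(A)$ needed in Proposition 5. Set
$$q=2+2\varepsilon^{-1}\ln(n/\varepsilon),\qquad m=\lceil(q-2)/\varepsilon\rceil .$$

Expectations below refer to an ideal run, in which any failed numerical subroutine is replaced by a correct one. There are $\widetilde O(1)$ calls, and each success probability can be amplified at logarithmic cost. So the real and ideal runs agree except with probability $\delta/2$.

We first solve a priced version of the problem, for a single $B$ and then for $f$.

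**Lemma 12.** *Let $\widehat x$ be the output of `PROBE` with caps $u$, computed as in Proposition 5. For every $0<w\le u$,*
$$\mathbb E\big[L_B(\widehat x)+\|\widehat x\|_1+1\big]\le(1+O(\varepsilon))\big(L_B(w)+\|w\|_1+1\big).$$

*Proof.* Apply (5), first with equality at $x$ and then as an inequality at $w$. Since $w_i^s/s\le w_i$,
$$S+\frac{\|x\|_s^s}s=2\phi(G)\le2\langle G,Z\rangle-\langle Z,M(w)Z\rangle+\|w\|_1\le\operatorname{tr}(G^\top M(w)^{-1}G)+\|w\|_1 .$$
Take expectations and use Lemma 11 with $\beta=0$. As $\Lambda\le1+\varepsilon$,
$$\mathbb E\big[L_B(x)+\|x\|_s^s/s\big]\le(1+\varepsilon)\big(L_B(w)+\|w\|_1\big).$$
Our choice of $q$ gives $s-1=\varepsilon/\ln(n/\varepsilon)\le\varepsilon$. Hence $x_i\le\varepsilon/n+e^\varepsilon x_i^s$ for every $i$. Finally, $L_B(\widehat x)\le L_B(x)$ and $\|\widehat x\|_1\le\|x\|_1+\varepsilon$. ∎

**Lemma 13.** *Let $\nu\ge\varepsilon f(u)/2$. Let $J(w)=f(w)/\nu+\|w\|_1+1$, and let $J_\star$ be its infimum over $0\le w\le u$. Within the resources of Theorem 3, one can find $0<w\le u$ such that $J(w)\le(1+O(\varepsilon))J_\star$ with high probability.*

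*Proof.* Replace $C$ by $C/\sqrt\nu$, so that $\nu=1$. Since $M(u)\preceq I$, we have $\|C\|_F^2\le kf(u)\le2k/\varepsilon$.

We work in phases. A phase starts from a design $0<w^\circ\le u$ and computes $U\in[J(w^\circ),2J(w^\circ)]$ by Lemma 8. For $t=1,\dots,T$, where $T=\lceil\varepsilon^{-3}\ln(2k)\rceil$, it does the following.

1. Let $\rho_t$ be as in Lemma 7. For the trace criterion, let $\rho_t=I$ instead.
2. Form an operator $F_t$ with $(1-\varepsilon)\rho_t\preceq F_tF_t^\top\preceq(1+\varepsilon)\rho_t$.
3. Run `PROBE` with fresh probes on $B_t=C^\top F_tF_t^\top C$ to obtain $\widehat x_t$. Set $v_t=(1-\varepsilon)\widehat x_t+\varepsilon w^\circ$.
4. For the eigenvalue criterion, set $X_t=(\varepsilon/U)CK_tC^\top$, with $K_t$ from Lemma 8 at $v_t$. For the transductive criterion, let $X_t$ be diagonal, with $j$th entry between $1-2\varepsilon$ and $1$ times $(\varepsilon/U)\Sigma(v_t)_{jj}$.

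The phase returns $\bar v=T^{-1}\sum_tv_t$.

**Progress of a phase.** Since $v_t\ge\varepsilon w^\circ$, we have $f(v_t)\le U/\varepsilon$, and so $0\preceq X_t\preceq I$. Matrix inversion is operator convex, so $\Sigma(\bar v)\preceq T^{-1}\sum_t\Sigma(v_t)$. Lemma 7 therefore gives
$$(1-2\varepsilon)f(\bar v)\le\frac{1+\varepsilon}T\sum_t\langle\rho_t,\Sigma(v_t)\rangle+\varepsilon U .$$
For the trace criterion this inequality follows from convexity alone.

Next, $\langle\rho_t,\Sigma(v_t)\rangle\le(1-\varepsilon)^{-2}L_{B_t}(\widehat x_t)$ and $\|v_t\|_1\le\|\widehat x_t\|_1+\varepsilon U$. Thus
$$J(\bar v)\le\frac{1+O(\varepsilon)}T\sum_t\big(L_{B_t}(\widehat x_t)+\|\widehat x_t\|_1+1\big)+O(\varepsilon)U .$$
We also have $L_{B_t}(w)\le(1+\varepsilon)f(w)$ for every $w$. Apply Lemma 12 conditionally on $B_t$, and use $J_\star\le J(w^\circ)$, to get
$$\mathbb E\,J(\bar v)\le J_\star+O(\varepsilon)J(w^\circ).$$

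The variable $J(\bar v)-J_\star$ is nonnegative. By Markov's inequality, it is $O(\varepsilon)J(w^\circ)$ with probability at least $1/2$. Repeat the phase $\widetilde O(1)$ times and keep the output with the smallest estimate of $J$. With high probability, it satisfies
$$J(\bar v)\le J_\star+c_0\varepsilon J(w^\circ)$$
for an absolute constant $c_0$. We may assume $c_0\varepsilon\le1/2$.

Start from $w^\circ=u$, for which $J(u)\le J_\star+n\le(n+1)J_\star$. After $O(\log(n/\varepsilon))$ phases the value is $(1+O(\varepsilon))J_\star$.

**Cost.** For the trace and transductive criteria, $F_t$ is diagonal. For the eigenvalue criterion, the matrix $W_t=\varepsilon\sum_{j<t}X_j$ has spectrum in $[0,\varepsilon T]$, and it can be applied to a vector in time $\widetilde O(kd+d^2)$.

On that interval, a Taylor polynomial $p$ of degree $\widetilde O(1)$ approximates $e^{y/2}$ to relative error $\varepsilon/8$. Let $F_t$ be $p(W_t)$ divided by a $(1\pm\varepsilon/8)$ Johnson–Lindenstrauss estimate of $\|p(W_t)\|_F$.

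In all cases the probes are $G=C^\top F_t\Gamma/\sqrt m$, for a standard Gaussian matrix $\Gamma\in\mathbb R^{k\times m}$. With high probability, $\|G\|_F$ is polynomial in $k$, $1/\varepsilon$ and the logarithmic parameters. So Proposition 5 applies with $\log P=\widetilde O(1)$, and Lemma 6 solves each regression in time $\widetilde O(nd+d^{2.5})$. ∎

It remains to enforce the budget. Let $\alpha=1+2\varepsilon$. Lemma 13, run with accuracy a constant factor smaller, returns $w_\nu\le u$ with $J(w_\nu)\le(1+\varepsilon)(f_\star/\nu+2)$. This implies
$$f(w_\nu)+\nu\|w_\nu\|_1\le\alpha(f_\star+\nu). \tag{11}$$

Since $u/n\in\mathcal W$, we have $f(u)\le f_\star\le nf(u)$. From an estimate of $f(u)$, choose $\nu_0\in[\varepsilon f(u)/2,\varepsilon f(u)]$. Use the prices $\nu_j=\alpha^j\nu_0$, up to the first one that exceeds $2n\nu_0/\varepsilon^2\ge f_\star/\varepsilon$. There are $\widetilde O(1)$ of them. By (11), the last price gives $\|w_\nu\|_1\le\alpha^2$. Let $j$ be the first index with $\|w_{\nu_j}\|_1\le\alpha^2$.

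If $j=0$, set $w=w_{\nu_0}$. Then (11) gives $f(w)\le\alpha^2f_\star$.

Otherwise, let $w$ be the convex combination of $w_{\nu_{j-1}}$ and $w_{\nu_j}$ with $\|w\|_1=\alpha^2$. Convexity and (11) give
$$f(w)\le\alpha f_\star+\alpha\nu_j-\alpha^2\nu_{j-1}=\alpha f_\star .$$

In both cases $w/\alpha^2\in\mathcal W$ and $f(w/\alpha^2)\le\alpha^4f_\star$. ∎

### B.5 Proof of Corollary 4

We may assume $N\le n$. Apply Theorem 3 with $u_i=1/N$ to get a positive design $w$, and set $y=(1-3\varepsilon)Nw\in[0,1]^n$. Whenever $|S'|\le N$, the vector $\mathbf 1_{S'}/N$ lies in $\mathcal W$. Hence
$$f(y)\le(1+O(\varepsilon))\min_{|S'|\le N}f(\mathbf 1_{S'}).$$

Let $\ell_i=a_i^\top M(y)^{-1}a_i$, so that $\sum_iy_i\ell_i=d$. Compute $\widetilde\ell_i\in[\ell_i,2\ell_i]$ by Lemma 8. Let $\zeta=c_1\varepsilon^{-2}\log(2d/\delta)$ for a large constant $c_1$. Include each $i$ in $S$ independently with probability
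$$p_i=\min\{1,\ y_i(1+\zeta\widetilde\ell_i)\}.$$
If $N\ge\zeta d/\varepsilon$, then $\sum_ip_i\le(1-3\varepsilon)N+2\zeta d\le(1-\varepsilon)N$. By the scalar Chernoff bound, $|S|\le N$ except with probability $\delta$.

The sum $\sum_{i\in S}(y_i/p_i)a_ia_i^\top$ has mean $M(y)$. After conjugation by $M(y)^{-1/2}$, every term with $p_i<1$ has norm at most $1/\zeta$. The other terms are deterministic and can be split into pieces of at most that norm. By the matrix Chernoff bound (Tropp, 2012), the sum dominates $(1-\varepsilon)M(y)$ except with probability $de^{-\varepsilon^2\zeta/2}\le\delta$.

Since $y_i/p_i\le1$, it follows that $M(\mathbf 1_S)\succeq(1-\varepsilon)M(y)$. Therefore $f(\mathbf 1_S)\le f(y)/(1-\varepsilon)$. Rescaling $\varepsilon$ and $\delta$ by constants completes the proof. ∎
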